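# Steepness and Neuron Condensation in Gaussian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a large deviation of a wide Gaussian neural network is produced by all neurons together or can involve one giant neuron. The answer depends on a critical number of inputs, which is 2 for Softplus, 5 for ReLU and 8 for GELU and Swish. Below this number, the log-Laplace transform of a layer is steep and no layer condenses, at any depth. From this number on, steepness can fail, and conditioning on the output can create exactly one neuron of size $\sqrt n$. For one hidden layer we locate the transition. For ReLU and Softplus we prove condensation at every depth and for all width ratios.

## 1. Introduction and Results

### 1.1. Definition of the model

A neuron of size $\sqrt n$ in a Gaussian layer of width $n$ has probability $e^{-O(n)}$. If the activation grows linearly, this neuron changes the covariance of the next layer by an amount of order one. It therefore competes with collective deviations of the layer. We show that the outcome depends on the shape of the activation near the origin.

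**Assumption 1.** The activation $\sigma$ is Lipschitz, and is $C^2$ with bounded second derivative on $\mathbb R\setminus\{0\}$. There are $0\le c_-<c_0<1$ and $p\in\{0,1,2\}$ such that:

1. With $\sigma_\infty(x)=\max\{x,c_-x\}$, the function $x(\sigma(x)-\sigma_\infty(x))$ has finite limits as $x\to\pm\infty$.
2. The function $f(x)=\sigma(x)-c_0x$ is positive for $x\ne0$, and $f(x)\asymp|x|^p$ as $x\to0$.

We call $d_c=3p+2$ the *critical number of inputs*.

**Example.** The assumption covers the following functions.

- Softplus, $\log(1+e^x)$, and Squareplus, $(x+\sqrt{x^2+4})/2$, have $c_0=1/2$, $p=0$ and $d_c=2$.
- ReLU and parametric ReLU, $\sigma=\sigma_\infty$, have $c_0=(1+c_-)/2$, $p=1$ and $d_c=5$.
- GELU, Swish and Mish are of the form $x\,\theta(x)$ with a smooth gate $\theta$ satisfying $\theta'>0$. They have $c_0=\theta(0)$, $p=2$ and $d_c=8$.

The network with $L$ hidden layers is
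$$Z^{(1)}(x)=b^{(1)}+W^{(1)}x,\qquad Z^{(l+1)}(x)=b^{(l+1)}+W^{(l+1)}\sigma(Z^{(l)}(x)),\quad 1\le l\le L,$$
where $x\in\mathbb R^{n_0}$, $Z^{(l)}(x)\in\mathbb R^{n_l}$, and $\sigma$ acts coordinatewise.

**Assumption 2.** All weights and biases are independent centred Gaussians. The biases have variance $C_b>0$, and the entries of $W^{(l+1)}$ have variance $C_W/n_l>0$. The dimensions $n_0,n_{L+1}$ are fixed, and $n_l/n\to\gamma_l\in(0,\infty)$ for $1\le l\le L$.

Fix $d$ inputs $x_\alpha$. We identify neuron $j$ of layer $l$ with $Z^{(l)}_j=(Z^{(l)}_j(x_\alpha))_\alpha\in\mathbb R^d$.

A large deviation principle (LDP) for $Z^{(L+1)}/\sqrt n$ was proved for bounded activations in [MPT] and for linearly growing ones by Vogel [Vog]. Functional and convolutional versions appear in [ABH, MPPTT, BDL], and Bayesian applications in [PTZ]. Vogel points out that the log-Laplace transform of a layer need not be steep. His footnote gives an artificial example with one input, and states that the commonly used activations are not affected. This raises our question: *does steepness persist for several inputs, and what does the network do when it fails?*

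In interacting particle systems, loss of steepness signals condensation [GSS, AL]. Constraints can cause it even for light-tailed variables [Cha, SEM]. For neural networks, the closest work is in statistical physics, with a number of inputs that grows with the width. Van Meegen and Sompolinsky [vMS] find a few outlier neurons in ReLU posteriors. The paper [TF] describes condensation of hidden units and suggests a link with single big jumps.

### 1.2. Our contributions

We find the exact number of inputs at which steepness first fails, for every unbounded activation listed in [Vog]. The statement in the footnote is correct for one input, but fails for each of these activations once there are enough inputs. For ReLU, five orthonormal inputs suffice.

The mechanism is as follows. A large neuron may have to respond to one input while staying at the bend of $\sigma$ for $k$ others. At size $s$, this confines each of $k$ coordinates to a window of length $s^{-1/p}$. The second moment that ordinary neurons can carry is then of order $\int^\infty s^2s^{-k/p}\,ds$, which is finite exactly when $k>3p$. For $p=0$, one such coordinate already gives exponential decay. Any excess must go to a condensate, as in the ideal Bose gas above two dimensions.

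We then prove that the same number governs the network conditioned on its output. The difficulty in a deep network is that the intermediate covariances solve a nonconvex variational problem and might be degenerate. We handle this by a backward induction below $d_c$, and by an expansion of the variational problem up to a small additive error from $d_c$ on. The number of giant neurons cannot be read off the LDP, since splitting one of them has no cost at speed $n$. It requires subexponential estimates.

### 1.3. Results

Write $\Sigma(z)=\sigma(z)\sigma(z)^T$ for $z\in\mathbb R^d$. Let $\langle\cdot,\cdot\rangle_F$ be the Frobenius product, $\mathbb 1$ the all-ones matrix, $q^\#$ the root of $q\succeq0$, and $N$ a standard Gaussian vector. For symmetric $\eta,y$, set
$$\kappa(\eta;q)=\log\mathbb E\,e^{\langle\eta,\Sigma(q^\#N)\rangle_F},\qquad \kappa^*(y;q)=\sup_\eta\{\langle\eta,y\rangle_F-\kappa(\eta;q)\}.$$
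Let $\mathcal D_q$ be the set where $\kappa(\cdot;q)$ is finite. The function is *steep* if $|\nabla\kappa|\to\infty$ along every sequence in $\mathcal D_q^\circ$ that converges to a boundary point.

**Theorem 1.** *Let $q\succeq0$ have positive diagonal.*

1. *If $\operatorname{rank}q<d_c$, then $\kappa(\cdot;q)$ is steep.*
2. *Suppose that $q$ has an invertible principal submatrix of size at least $d_c$, whose inverse has a row in which all off-diagonal entries are negative. Then $\kappa(\cdot;q)$ is not steep.*

Part 2 applies to $q=aI+a'\mathbb 1$ with $a,a'>0$ and $d\ge d_c$. This is the first-layer covariance of orthonormal inputs.

We consider two kinds of conditioned laws $\mathbb Q_n$.

- A *posterior* is $d\mathbb Q_n\propto e^{-n\Phi(Z^{(L+1)}/\sqrt n)}d\mathbb P$, where $\Phi\ge0$ is a locally Lipschitz function of the outputs at the $d$ inputs.
- A *half-space conditioning* is $\mathbb Q_n=\mathbb P(\,\cdot\mid\mathcal H_{\lambda,t})$, where $\mathcal H_{\lambda,t}=\{\langle\lambda,Z_1^{(L+1)}\rangle\ge t\sqrt n\}$ and $t>0$. We exclude the degenerate case in which this event is superexponentially unlikely.

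Layer $l$ *does not condense* if, for all $\delta>0$,
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb Q_n\Big(\frac1{n_l}\sum_j|Z_j^{(l)}|^2\,\mathbf 1\{|Z_j^{(l)}|>R\}>\delta\Big)=0.$$
It *condenses on one neuron* if, for some $\delta>0$, the largest $|Z_j^{(l)}|/\sqrt n$ exceeds $\delta$ with $\mathbb Q_n$-probability tending to one, while the second largest tends to zero in probability.

**Theorem 2.** *No layer condenses in any of the following cases.*

1. *$d<d_c$, for every depth and every posterior or half-space conditioning.*
2. *$L=1$ and $n_0<d_c-1$, for every $d$ and every posterior or half-space conditioning.*
3. *$L=1$ and $p=2$, for every $d$ and every half-space conditioning with $\lambda$ outside a finite union of hyperplanes determined by $\sigma$ and the inputs.*

The next theorem shows that the first two bounds are sharp, and that the exceptional set in the third case is needed.

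**Theorem 3.** *Let $L=1$, $d\ge d_c$ and $n_0=d-1$. There are inputs, a vector $\lambda$ and constants $t_c,\varkappa\in(0,\infty)$ such that, conditionally on $\mathcal H_{\lambda,t}$:*

1. *For $t<t_c$, the hidden layer does not condense.*
2. *For $t>t_c$, it condenses on one neuron, and $\max_j|Z^{(1)}_j|^2/n\to\varkappa(t-t_c)$ in probability.*

*The rate $I(t)=-\lim\frac1n\log\mathbb P(\mathcal H_{\lambda,t})$ is strictly convex on $(0,t_c)$ and affine on $[t_c,\infty)$.*

**Theorem 4.** *Let $\sigma$ be ReLU, parametric ReLU, Softplus or Squareplus. Let $d\ge d_c$ and $n_0=d-1$, and let $L$, $(\gamma_l)$, $C_b$ and $C_W$ be arbitrary. For a nonempty open set of inputs and vectors $\lambda$, and all sufficiently large $t$, the first layer condenses on one neuron conditionally on $\mathcal H_{\lambda,t}$.*

Thus five is the exact critical number for ReLU networks of every depth. For $p=2$, we prove condensation only at $L=1$ and leave greater depths open.

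**Organization of the paper**:

- Section 2.1 studies the boundary of $\mathcal D_q$ and proves Theorem 1.
- Section 2.2 proves Theorem 2.
- Sections 2.3 and 2.4 construct the condensing example and prove Theorem 3.
- Section 3 proves Theorem 4.

Throughout, $c,C$ are positive constants that may change from line to line, and $x^\pm=\max\{\pm x,0\}$.

## 2. Proof

### 2.1. The Laplace transform at the boundary

Let $\Sigma_\infty(z)=\sigma_\infty(z)\sigma_\infty(z)^T$ and
$$\mu(\eta;q)=\max_{|w|=1}\langle\eta,\Sigma_\infty(q^\#w)\rangle_F.$$
Call $\eta\in\partial\mathcal D_q$ *saturated* if
$$\mathbb E\big[|\sigma(z)|^2e^{\langle\eta,\Sigma(z)\rangle_F}\big]<\infty,\qquad z=q^\#N.\tag{2.1}$$

**Lemma 2.1.**

1. *$\mathcal D_q^\circ=\{\mu<1/2\}$ and $\partial\mathcal D_q=\{\mu=1/2\}$.*
2. *$\kappa(\cdot;q)$ is steep if and only if there is no saturated point.*
3. *If $\kappa(\cdot;q)$ has a subgradient at $\eta$, then $\eta$ is interior or saturated.*

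*Proof.* Since $\Sigma(z)=\Sigma_\infty(z)+O(1+|z|)$, the integral defining $\kappa$ converges if $\mu<1/2$ and diverges if $\mu>1/2$. The function $\mu$ is continuous and positively homogeneous in $\eta$, which gives part 1.

Condition (2.1) implies $\kappa(\eta;q)<\infty$. Using $e^{sx}\le1+e^x$ for $0\le s\le1$, we see that $\nabla\kappa(s\eta;q)$ stays bounded as $s\uparrow1$ when $\eta$ is saturated. Conversely, let $\eta_j\to\eta\in\partial\mathcal D_q$ with bounded gradients. By convexity, $\kappa(\eta_j;q)\le\langle\eta_j,\nabla\kappa(\eta_j;q)\rangle_F\le C$. Fatou's lemma, applied to $e^{\kappa}\operatorname{tr}\nabla\kappa$, gives (2.1).

Finally, a subgradient $y$ satisfies $\kappa(\eta-\varepsilon I;q)\ge\kappa(\eta;q)-\varepsilon\operatorname{tr}y$. Under the law tilted by $\eta$, the mean of $(1-e^{-\varepsilon|\sigma(z)|^2})/\varepsilon$ is therefore at most $\operatorname{tr}y$. Let $\varepsilon\downarrow0$. ∎

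**Proof of Theorem 1.** (1) Let $r=\operatorname{rank}q$. Write $z_\alpha=\langle v_\alpha,w\rangle$, where $w$ is standard Gaussian in $\mathbb R^r$ and all $v_\alpha\neq0$. Take $\eta\in\partial\mathcal D_q$. By Lemma 2.1 there is a unit vector $e$ such that $S=(\sigma_\infty(\langle v_\alpha,e\rangle))_\alpha$ satisfies $\langle S,\eta S\rangle=1/2$.

Put $w=se+u$ with $u\perp e$ and $|u|\le1$. Let $a_\alpha$ equal $1$, $c_0$ or $c_-$ according as $\langle v_\alpha,e\rangle$ is positive, zero or negative. As $s\to\infty$,
$$\sigma(z_\alpha)=sS_\alpha+R_\alpha(u)+O(1/s),\qquad R_\alpha(u)=a_\alpha\langle v_\alpha,u\rangle+f(\langle v_\alpha,u\rangle)\mathbf 1\{v_\alpha\perp e\}.$$
The terms of order $s^2$ in the exponent cancel, and
$$\langle\eta,\Sigma(z)\rangle_F-\tfrac12|w|^2=sE(u)+O(1),\qquad E(u)=2\langle\eta S,R(u)\rangle.\tag{2.2}$$

If $p\ge1$, then $E$ is a linear form plus $O(|u|^p)$. So (2.2) is bounded below on at least half of the ball $|u|\le s^{-1/p}$. Since $S\ne0$, the expectation in (2.1) is at least
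$$c\int_C^\infty s^{2-(r-1)/p}\,ds,$$
which is infinite for $r\le3p+1$. If $p=0$, then $r=1$. No $v_\alpha$ is orthogonal to $e$, so $E=0$ and the expectation is again infinite. Hence no point is saturated.

(2) We may assume that the submatrix is $q$ itself. Indeed, we can extend $\eta$ by zeros, and the remaining coordinates are conditionally Gaussian with linear means.

Index the coordinates by $0,\dots,k$, where $k\ge3p+1$, so that $P=q^{-1}$ has $P_{0\beta}<0$ for $\beta\ge1$. Put $\xi=(z_1,\dots,z_k)$. Let the nonzero entries of $\eta$ be
$$\eta_{00}=\frac{P_{00}}2,\qquad\eta_{0\beta}=\eta_{\beta0}=\frac{P_{0\beta}}{2c_0},\qquad\eta_{\beta\beta}=-M\quad(\beta\geq1),$$
and set $V(z)=\frac12\langle z,Pz\rangle-\langle\eta,\Sigma(z)\rangle_F$.

For $z_0\ge0$ we have $\sigma(z_0)=z_0+O(1)$ and $\sigma(z_0)^2=z_0^2+O(1)$. Hence
$$V(z)\ge\frac{z_0}{c_0}\sum_{\beta\ge1}|P_{0\beta}|f(z_\beta)+c|\xi|^2-C.$$
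For $z_0<0$ we have $V(z)\ge c|z|^2-C$. If $c_-=0$, this holds because $\sigma(z_0)$ is bounded. If $c_->0$, it follows for large $M$ from
$$V(z)\ge\tfrac12(1-c_-^2)P_{00}z_0^2-C(1+|z_0|)(1+|\xi|)+M|\sigma(\xi)|^2.$$
Finally, for $s\ge1$,
$$\int_{\mathbb R} e^{-csf(x)-cx^2}dx\le\begin{cases}Cs^{-1/p},&p\ge1,\\ Ce^{-c's},&p=0.\end{cases}\tag{2.3}$$
Thus $\int(1+|z|^2)e^{-V}dz<\infty$. The direction $z=(1,0,\dots,0)$ shows that $\mu(\eta;q)\ge1/2$, so $\eta$ is saturated. ∎

**Remark.** The remaining unbounded activation listed in [Vog] is ELU, equal to $x$ for $x\ge0$ and to $e^x-1$ otherwise. It satisfies Lemma 2.1 but not Assumption 1. For one input, $\mathcal D_q$ is open, so $\kappa$ is steep. For two inputs, let $z_1=-az_0+\xi$ with $a>0$ and $\xi$ independent of $z_0$. Take $\eta_{00}=1/(2q_{00})$, $\eta_{11}=0$ and $\eta_{01}>0$ small. Separating the cases $\xi\le az_0/2$ and $\xi>az_0/2$ for $z_0>0$ gives $V\ge c(|z_0|+\xi^2)-C$. So steepness first fails at two inputs.

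The induction over layers needs Lipschitz dependence on $q$. This includes singular $q$, where $q\mapsto q^\#$ is only Hölder continuous.

**Lemma 2.2.** *Let $q\succeq0$ have positive diagonal, and let $\eta\in\mathcal D_q^\circ$. For all $q'\succeq0$ near $q$, we have $\eta\in\mathcal D_{q'}^\circ$ and*
$$|\kappa(\eta;q')-\kappa(\eta;q)|+|\nabla\kappa(\eta;q')-\nabla\kappa(\eta;q)|\le C|q'-q|.$$

*Proof.* Replace $\sigma$ by its mollification at scale $\delta\le1$, whose second derivative is bounded by $C+C\delta^{-1}\mathbf 1_{[-\delta,\delta]}$. By continuity of $\mu$, there is $\varepsilon>0$ with
$$\langle\eta,\Sigma(q'^\#w)\rangle_F\le(\tfrac12-2\varepsilon)|w|^2+C,$$
uniformly in $\delta$ and in $q'$ near $q$. Let $\phi$ be $e^{\langle\eta,\Sigma\rangle_F}$ or $\Sigma_{\alpha\beta}e^{\langle\eta,\Sigma\rangle_F}$. Then
$$\mathbb E|\nabla^2\phi(q'^\#N)|\le C\int e^{-\varepsilon|w|^2}\Big(1+\delta^{-1}\sum_\alpha\mathbf 1\{|(q'^\#w)_\alpha|\le\delta\}\Big)dw\le C,$$
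since the rows of $q'^\#$ have lengths bounded below. Along $q_s=q+s(q'-q)$, the Gaussian interpolation formula reads
$$\tfrac d{ds}\mathbb E\phi(q_s^\#N)=\tfrac12\langle q'-q,\mathbb E\nabla^2\phi(q_s^\#N)\rangle_F.$$
Integrate over $s$ and let $\delta\to0$. ∎

### 2.2. Inductive exclusion of condensation

We use the standard representation of the network [MPT, Vog]. Let $N^{(l)}_j$ be independent standard Gaussian vectors, and set
$$\Gamma_l(q)=C_b\mathbb 1+\frac{C_W}{n_l}\sum_{j\le n_l}\Sigma(q^\#N_j^{(l)}),\qquad g_0=\Big(C_b+\frac{C_W}{n_0}\langle x_\alpha,x_\beta\rangle\Big)_{\alpha\beta}.$$
With $G_0=g_0$ and $G_l=\Gamma_l(G_{l-1})$, we may take $Z_j^{(l)}=G_{l-1}^\#N_j^{(l)}$. The vector $(G_1,\dots,G_L)$ satisfies an LDP at speed $n$ with good rate function
$$\sum_{l=1}^L\gamma_l\kappa^*(y_l;g_{l-1}),\qquad y_l=\frac{g_l-C_b\mathbb 1}{C_W};$$
see [Vog, MPPTT] and, for the joint form, [BDL, Theorem 3.3 and Section 4].

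We will use the following way of obtaining the local bounds. On the event
$$\Omega_M=\Big\{\sum_j|N_j^{(l)}|^2\le Mn\text{ for all }l\Big\},$$
the maps $\Gamma_l$ are locally bounded and equicontinuous, uniformly in $n$. The exponential rate of $\mathbb P(\Omega_M^c)$ tends to infinity with $M$. Near a point $\mathbf g=(g_1,\dots,g_L)$, one can therefore replace the $G_l$ by the independent variables $\Gamma_l(g_{l-1})$ and apply Cramér's theorem.

Given $G_L=g$, Laplace's method shows that the conditioning has weight $e^{-nT(g)+o(n)}$, locally uniformly in $g$. Here
$$T(g)=\min_\Lambda\big\{\Phi(g\Lambda)+\tfrac12\operatorname{tr}(\Lambda^Tg\Lambda)\big\}\qquad\text{or}\qquad T(g)=\frac{t^2}{2\langle\lambda,g\lambda\rangle},$$
with $\Lambda\in\mathbb R^{d\times n_{L+1}}$. In both cases $T$ is continuous with values in $[0,\infty]$. By Varadhan's lemma [DZ], $(G_l)_l$ concentrates under $\mathbb Q_n$ near the compact set of minimizers of
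$$\mathcal J(\mathbf g)=\sum_{l=1}^L\gamma_l\kappa^*(y_l;g_{l-1})+T(g_L).\tag{2.4}$$

**Lemma 2.3.** *Suppose that at every minimizer of $\mathcal J$ we have $y_l=\nabla\kappa(\eta;g_{l-1})$ for some $\eta\in\mathcal D_{g_{l-1}}^\circ$. Then layer $l$ does not condense.*

*Proof.* Fix a minimizer and $\delta>0$. By Hölder's inequality, there is $\varepsilon>0$ with
$$\mathbb E\exp\big(\langle\eta,\Sigma(g_{l-1}^\#N)\rangle_F+\varepsilon|N|^2\big)<\infty.$$
Replace $|N|^2$ by $|N|^2\mathbf 1\{|N|>R\}$. For large $R$, the logarithm of the expectation is then at most $\kappa(\eta;g_{l-1})+\varepsilon\delta/4$. For small $\delta'$, Chebyshev's inequality gives
$$\mathbb P\Big(|\Gamma_l(g_{l-1})-g_l|\le\delta',\ \frac1{n_l}\sum_j|N^{(l)}_j|^2\mathbf 1\{|N^{(l)}_j|>R\}>\delta\Big)\le e^{-n_l(\kappa^*(y_l;g_{l-1})+\varepsilon\delta/2)}.$$
Combine this on $\Omega_M$ with Cramér's bound for the other layers. The $\mathbb Q_n$-probability that the truncated sum exceeds $\delta$, while $(G_l)_l$ lies in a small neighbourhood of the minimizer, is exponentially small. Finitely many such neighbourhoods cover the minimizers, and on them $|Z_j^{(l)}|\le C|N_j^{(l)}|$. ∎

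**Proof of Theorem 2.** Define the optimal remaining costs by $T_L=T$ and
$$T_{l-1}(q)=\inf_y\{\gamma_l\kappa^*(y;q)+T_l(C_b\mathbb 1+C_Wy)\}.\tag{2.5}$$
Fix a minimizer $\mathbf g$ of $\mathcal J$. Then $y_l$ attains (2.5) at $q=g_{l-1}$. Each $g_{l-1}$ has diagonal entries at least $C_b$. In cases 1 and 2 it has rank below $d_c$, so $\kappa(\cdot;g_{l-1})$ is steep.

We prove by backward induction that
$$T_l(g)\le T_l(g_l)+C|g-g_l|\qquad\text{for }g\succeq0\text{ near }g_l.\tag{2.6}$$
For $l=L$ this follows from the formulas for $T$. In the posterior case, keep the optimal $\Lambda$ fixed.

Assume (2.6) for $l$. Optimality of $y_l$ gives
$$\kappa^*(y;g_{l-1})\ge\kappa^*(y_l;g_{l-1})-C|y-y_l|\qquad\text{for }y\text{ near }y_l.$$
A convex function with this property has a subgradient $\eta$ at $y_l$ [Roc, Theorem 23.3]. By duality, $y_l$ is a subgradient of $\kappa(\cdot;g_{l-1})$ at $\eta$. Steepness and Lemma 2.1 force $\eta$ to be interior, so $y_l=\nabla\kappa(\eta;g_{l-1})$.

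For $q$ near $g_{l-1}$, test (2.5) with $y=\nabla\kappa(\eta;q)$, for which $\kappa^*(y;q)=\langle\eta,y\rangle_F-\kappa(\eta;q)$. Lemma 2.2 then gives (2.6) for $l-1$. The induction has produced an interior $\eta$ in every layer, and Lemma 2.3 applies.

For case 3, let $L=1$ and condition on $\mathcal H_{\lambda,t}$. Since $T$ is differentiable, every minimizer satisfies
$$y_1\in\partial\kappa(\theta\lambda\lambda^T;g_0),\qquad\theta=\frac{C_Wt^2}{2\gamma_1\langle\lambda,g_1\lambda\rangle^2}.\tag{2.7}$$
By Lemmas 2.1 and 2.3, it suffices to exclude that $\eta=\theta\lambda\lambda^T$ is saturated.

Suppose it is, and return to (2.2). Some $v_\beta$ is orthogonal to $e$, since otherwise $E$ is linear and (2.1) fails. The linear part of $E$ vanishes, since otherwise $p=2$ makes $E$ positive on an open set. Now $\eta S$ is a nonzero multiple of $\lambda$. Evaluating the linear part at $u=v_\beta$ gives
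$$\sum_\alpha a_\alpha(g_0)_{\alpha\beta}\lambda_\alpha=0,\qquad a_\alpha\in\{1,c_0,c_-\},\quad a_\beta=c_0.$$
These are finitely many nontrivial linear equations for $\lambda$. ∎

### 2.3. A saturated tilt

Let $k=d-1\ge3p+1$ and index the inputs by $0,\dots,k$. For small $m>0$, let $u,\xi_1,\dots,\xi_k$ be independent centred Gaussians of variance $v=C_b((1-c_0mk)^2+k)$. Put
$$z_0=u+c_0m\sum_{\beta\ge1}\xi_\beta,\qquad z_\beta=\xi_\beta,\qquad\lambda=(1,-m,\dots,-m).$$
The entries of the inverse of the covariance $q$ of $z$ sum to $1/C_b$. Hence $q-C_b\mathbb 1$ is positive semidefinite of rank $k$, and $q=g_0$ for suitable inputs in $\mathbb R^k$.

Define
$$H=\langle\lambda,\sigma(z)\rangle,\qquad X=H^2,\qquad F(\xi)=\sum_{\beta\geq1} f(\xi_\beta).$$
We treat two cases together.

- In the *vector case*, $\sigma$ is one of the four activations of Theorem 4. We let $Y\in\mathbb R^D$ consist of the variables $Y_\beta=mH\sigma(\xi_\beta)$ and $Y_{\beta\beta'}=\sigma(\xi_\beta)\sigma(\xi_{\beta'})$, for $1\le\beta\le\beta'\le k$. Then $(X,Y)$ is the image of $\Sigma(z)$ under a linear bijection.
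- In the *scalar case*, $\sigma$ is any function satisfying Assumption 1. We set $D=0$, so $Y$ and the parameter $\zeta$ below are absent.

Let $\nu_\zeta$ be the law of $z$ tilted by $e^{X/(2v)+\langle\zeta,Y\rangle}$, and write $\nu_\zeta[\cdot]$ for its expectation. Its density in $(u,\xi)$ is proportional to $e^{-V_\zeta}$, where
$$V_\zeta=\frac{u^2+|\xi|^2-H^2}{2v}-\langle\zeta,Y\rangle.$$
We compare $V_\zeta$ with $\bar V=mu^+F(\xi)+(u^-)^2+|\xi|^2$.

**Lemma 2.4.** *There are $\zeta_0,c,C>0$, independent of $m$, such that the following hold for small $m$ and $|\zeta|\le2\zeta_0$.*

1. *$c\bar V-C\le V_\zeta\le C\bar V+C$ and $|Y|\le C(1+\bar V)$. In particular, $\nu_\zeta$ is well defined and $\sup_\zeta\nu_\zeta[X]<\infty$.*
2. *$\mathbb E\,e^{\theta X+\langle\zeta',Y\rangle}=\infty$ for all $\theta>1/(2v)$ and all $\zeta'$.*
3. *In the vector case, $cI\preceq\operatorname{Cov}_{\nu_\zeta}(Y)\preceq CI$. The mean $Y^*=\nu_0[Y]$ satisfies $|Y^*|\le C$ and $Y^*_\beta>0$.*

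*Proof.* We have $H=u-mF+\epsilon$, where $\epsilon=\sigma(z_0)-z_0$ satisfies $|\epsilon|\le C/(1+|z_0|)+z_0^-$. For $u\ge0$, we have $z_0^-\le Cm|\xi|$ and $u\le z_0+Cm|\xi|$. Therefore
$$u^2-H^2=2muF-2u\epsilon-(mF-\epsilon)^2=2muF+O(1+m^2|\xi|^2).\tag{2.8}$$
For $u<0$, we have $|H|\le c_-|u|+C(1+m|\xi|)$. This proves the bounds on $V_0$.

In the vector case $|\sigma|\le Cf$. This gives the bound on $Y$, and hence the bounds on $V_\zeta$. Integrability follows from (2.3). For part 2, integrate over $|\xi|\le1$ and $u\to\infty$.

For part 3, substitute $s=mu$ and let $m\to0$. For $s>0$, the term $u\epsilon$ converges to a constant by Assumption 1. For $s<0$, we have $V_\zeta\to\infty$. By dominated convergence, $\nu_0$ tends to the law with density proportional to
$$\mathbf 1\{s>0\}\,e^{-sF(\xi)/v-|\xi|^2/(2v)}.$$
Likewise, the Laplace transform of $Y$ and its derivatives converge near the origin to those of $(s\sigma(\xi_\beta),\sigma(\xi_\beta)\sigma(\xi_{\beta'}))$. These functions and the constant $1$ are linearly independent, so the limiting covariance is nondegenerate. Since $f$ is even in the vector case, $s\sigma(\xi_\beta)$ has the same limiting mean as $sf(\xi_\beta)$, which is positive. ∎

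In the rest of Section 2, $m$ is fixed, constants may depend on it, and all estimates are uniform in $|\zeta|\le\zeta_0$.

**Lemma 2.5.**

1. *Let $p\ge1$ and $\rho=\frac12+\frac k{2p}$, so that $\rho>2$. For large $x$,*
$$\nu_\zeta\big[e^{c|Y|};X\in[x,x+1]\big]\le Cx^{-\rho},\qquad\nu_\zeta\big(X\in[x,x+1],\,|Y|\le\tfrac14\big)\ge cx^{-\rho}.$$
2. *Let $p=0$. There is $\omega=\omega(\zeta)\in[c,C]$ with $\nu_\zeta[e^{(\omega-\varepsilon)\sqrt X}]\le C_\varepsilon$ for every $\varepsilon>0$. There are also vectors $\hat y(x)=O(\sqrt x)$ such that, if $x\to\infty$ and $x'/x\to1$,*
$$\nu_\zeta\big(X\in[x',x'+1],\,|Y-\hat y(x)|\le\tfrac14\big)\ge e^{-(\omega+o(1))\sqrt x}.$$

*Proof.* Since $\sigma(x)-x\to0$ and $\sigma''$ is bounded, $\sigma'(x)\to1$ as $x\to\infty$. For $|\xi|\le c\sqrt x$, the values $u\ge0$ with $X\in[x,x+1]$ therefore form an interval of length $\asymp x^{-1/2}$. On it, $u=\sqrt x+O(1+|\xi|)$. On the rest of the event $\{X\in[x,x+1]\}$ we have $\bar V\ge cx$, so the contribution is $O(e^{-cx})$.

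The upper bound in part 1 now follows from Lemma 2.4 and (2.3). For the lower bound, restrict to $|\xi|\le cx^{-1/(2p)}$ with $c$ small.

For part 2, let $F_\zeta=m(F/v-\sum_\beta\zeta_\beta\sigma(\xi_\beta))$. This function is comparable to $1+|\xi|$. Let $\omega$ be its minimum, attained at $\xi^*$. By (2.8), for $u\ge0$,
$$c|\xi|^2-C\le V_\zeta-uF_\zeta(\xi)\le C|\xi|^2+C.$$
Together with $\sqrt X\le u^++C(1+u^-+|\xi|)$, this gives the exponential moment.

For the lower bound in the scalar case, restrict $\xi$ to a ball of radius $cx^{-1/2}$ around $\xi^*$. In the vector case, $\sigma$ is smooth with $\sigma'>0$. Centre the ball instead at the point $\xi'=\xi^*+o(1)$ defined by $\sqrt{x'}\sigma(\xi'_\beta)=\sqrt x\,\sigma(\xi^*_\beta)$. Take $\hat y(x)=(m\sqrt x\,\sigma(\xi_\beta^*),\sigma(\xi_\beta^*)\sigma(\xi_{\beta'}^*))$. ∎

### 2.4. One giant neuron

The next lemma adapts classical single big jump arguments [Nag, AL] to a heavy-tailed sum with additional light-tailed constraints.

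**Lemma 2.6.** *Let $Z_1,\dots,Z_n$ be independent with law $\mathcal N(0,q)$, and let $(X_j,Y_j)$ be the corresponding variables. Let $Q$ be the unit cube centred at $n(\nu_\zeta[X]+\Delta,\nu_\zeta[Y])$, and condition on*
$$\mathcal E=\Big\{\sum_j(X_j,Y_j)\in Q\Big\}.$$
*For every $\delta>0$, with probability tending to one, one vector $Z_j/\sqrt n$ is within $\delta$ of $(\sqrt\Delta,0,\dots,0)$ and all others are within $\delta$ of zero. The convergence is uniform for $|\zeta|\le\zeta_0$ and $\Delta$ in compact subsets of $(0,\infty)$.*

*Proof.* On $\mathcal E$, the density of $\nu=\nu_\zeta^{\otimes n}$ with respect to the original law is constant up to bounded factors. We may therefore work under $\nu$.

We use Stone's local limit theorem [Sto]. For a nonlattice law with an exponential moment, the probability that a sum of $n$ independent copies lies in a cube of fixed size equals its Gaussian approximation up to $o(n^{-D/2})$. This holds uniformly in the position of the cube and over compact sets of interior exponential tilts. It applies to $Y$, since each nonzero linear form in $Y$ is a nonconstant continuous function of $z$, and $z$ has a positive density. Such probabilities are thus at most $Cn^{-D/2}$, and at least $cn^{-D/2}$ within distance $O(\sqrt n)$ of the mean.

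Let $\mathcal B$ be the event that $|\sum_{j\ge2}(X_j-\nu_\zeta[X])|>\delta_nn$ or $\max_{j\ge2}X_j>\delta_nn$. We claim that, if $\delta_n\to0$ slowly enough, then uniformly over cubes $Q'$ of side at most two,
$$\nu\Big(\mathcal B,\ \sum_{j\ge2}Y_j\in Q'\Big)=o(n^{-D/2}).\tag{2.9}$$
Split the indices into two halves. On $\mathcal B$, one half has a corresponding deviation of size $\delta_nn/2$. This has probability $o(1)$, since Lemma 2.5 gives $\nu_\zeta[X^\vartheta]\le C$ for some $\vartheta\in(1,2)$. The local limit theorem for the other half supplies the factor $Cn^{-D/2}$.

*Case $p\ge1$.* Require that $\mathcal B$ fails and that $\sum_{j\ge2}Y_j$ lies in the cube of side $1/2$ centred at $n\nu_\zeta[Y]$. Let $Z_1$ supply the missing amount. By (2.9) and Lemma 2.5, and since the $n$ choices of exceptional index give disjoint events,
$$\nu(\mathcal E)\ge cn^{1-\rho-D/2}.\tag{2.10}$$

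Fix $\varepsilon>0$ and let $a=(\vartheta-1)\log n/(2\varepsilon n)$. The inequality $e^x\le1+x+x^\vartheta e^x$ for $x\ge0$ gives
$$\nu_\zeta[e^{aX};X\le\varepsilon n]^n\le e^{an\nu_\zeta[X]+o(1)}.$$
Hence $\nu(\mathcal E,\max_jX_j\le\varepsilon n)\le Cn^{-(\vartheta-1)\Delta/(4\varepsilon)}$. For small $\varepsilon$, this is negligible compared with (2.10).

Next, decompose according to the unit cube containing $Y_1$. By Lemma 2.5 and (2.9),
$$n\,\nu(\mathcal E,\,X_1>\varepsilon n,\,\mathcal B)\le C_\varepsilon n^{1-\rho}\sum_{i\in\mathbb Z^D}e^{-c|i|}\,o(n^{-D/2}),$$
which is also negligible. So, given $\mathcal E$, one $X_j$ equals $\Delta n+o(n)$ and the others are $o(n)$.

*Case $p=0$.* The same construction, with the cube shifted by $-\hat y(\Delta n)$, gives
$$\nu(\mathcal E)\ge e^{-(\omega+o(1))\sqrt{\Delta n}}.$$
Call $j$ large if $X_j>n^{1/8}$. By Hoeffding's inequality, the other indices contribute at most $n(\nu_\zeta[X]+\varepsilon)$ to $\sum_jX_j$, except with probability $e^{-2\varepsilon^2n^{3/4}}$. Lemma 2.5 also gives, for every small $\varepsilon'>0$,
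$$\nu\Big[\exp\Big((\omega-\varepsilon')\sum_{j\text{ large}}\sqrt{X_j}\Big)\Big]=1+o(1).$$
Take $\varepsilon'$ much smaller than $\varepsilon$. With conditional probability tending to one,
$$\sum_{j\text{ large}}X_j\ge(\Delta-2\varepsilon)n,\qquad\sum_{j\text{ large}}\sqrt{X_j}\le(1+\varepsilon)\sqrt{\Delta n}.$$
The largest $\sqrt{X_j}$ is at least the quotient of these two sums. Since $\varepsilon$ is arbitrary, we reach the same conclusion as before.

In both cases, $\max_j(u_j^-+|\xi_j|)>\varepsilon\sqrt n$ has $\nu$-probability at most $Cne^{-c\varepsilon^2n}$, which is negligible. The lemma follows from $z=(\sqrt X,0,\dots,0)+O(1+u^-+|\xi|)$. ∎

**Proof of Theorem 3.** Use the scalar case. Let $\Lambda(\theta)=\log\mathbb Ee^{\theta X}$ and $c_b=C_b(\sum_\alpha\lambda_\alpha)^2$. By Lemma 2.4, $\Lambda$ is finite exactly for $\theta\le1/(2v)$, and its left derivative at the endpoint is $X^*=\nu_0[X]<\infty$.

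At a minimizer of $\mathcal J$, put $\bar X=\langle\lambda,y_1\lambda\rangle$. Equation (2.7) gives
$$\bar X\in\partial\Lambda(\theta),\qquad t=\sqrt{2\gamma_1\theta/C_W}\,(c_b+C_W\bar X).$$
The right side is continuous and strictly increasing along the graph of $\partial\Lambda$ over $\theta>0$. So $t$ determines $(\theta,\bar X)$. Set
$$t_c=\sqrt{\gamma_1/(vC_W)}\,(c_b+C_WX^*),\qquad\varkappa=\sqrt{\gamma_1v/C_W}.$$
The envelope theorem gives $I'(t)=t/(c_b+C_W\bar X)=\sqrt{2\gamma_1\theta/C_W}$, which proves the claims about $I$.

If $t<t_c$, then $\theta<1/(2v)$. The point $\theta\lambda\lambda^T$ is interior, and Lemma 2.3 applies.

If $t>t_c$, then under $\mathbb Q_n$ the mean $n_1^{-1}\sum_jX_j$ converges to $X^*+\Delta$, where $\gamma_1\Delta=\varkappa(t-t_c)$. Partition the nearby values of $\sum_jX_j$ into unit intervals. On each interval, the conditional probability of $\mathcal H_{\lambda,t}$ is a Gaussian tail that varies by a bounded factor. Lemma 2.6, with $n_1$ in place of $n$, therefore transfers to $\mathbb Q_n$. ∎

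## 3. Condensation at every depth

We prove Theorem 4 using the vector case of Section 2.3. We show that, for large $t$, the later layers act as scalar amplifiers, up to a cost of order $m$. This forces the first covariance into an open set on which Lemma 2.6 applies.

In Steps 1–4, constants do not depend on $m$ or $t$. We first take $m$ small, and then $t$ large depending on $m$. Put $\tau=t^{2/(L+1)}$ and
$$A_l=\langle\lambda,g_l\lambda\rangle,\qquad B_l=1+\sum_{\beta\ge1}(g_l)_{\beta\beta},\qquad K(r)=\tfrac12(r-1-\log r)+\log2.$$
The number $K(r)$ is the relative entropy of the law of $\sqrt r|U|$ with respect to that of a standard Gaussian $U$.

**Step 1: the first layer.** Write $y_1$ in the coordinates $(\bar X,\bar Y)$ of Section 2.3, so that $A_1=c_b+C_W\bar X$. Let $\kappa_0=\log\mathbb Ee^{X/(2v)}\ge0$ and $\ell=|\bar Y-Y^*|$. Optimizing over $|\zeta|\le\zeta_0$ and using Lemma 2.4 gives
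$$\kappa^*(y_1;g_0)\ge\frac{\bar X}{2v}-\kappa_0+c\min\{\ell,\ell^2\},\qquad B_1\le C(1+\ell).\tag{3.1}$$
The first inequality is an equality if $\bar Y=Y^*$ and $\bar X\ge X^*$. Indeed, only $\theta\le1/(2v)$ contributes to the Legendre transform, and Jensen's inequality under $\nu_0$ gives
$$\log\mathbb Ee^{\theta X+\langle\zeta,Y\rangle}\ge\kappa_0+\big(\theta-\tfrac1{2v}\big)X^*+\langle\zeta,Y^*\rangle.$$

We compare $\mathcal J$ with the scalar problem
$$\mathcal S=\min_{A_1,r_2,\dots,r_L>0}\Big\{\gamma_1\frac{A_1-c_b}{2vC_W}+\sum_{l\ge2}\gamma_lK(r_l)+\frac{t^2}{2A_1\prod_{l\ge2}(C_Wr_l)}\Big\}.$$
Taking all variables equal to $\tau$ shows that $\mathcal S\le C\tau$. At a minimizer, every variable is therefore at most $C\tau$, and their product is at least $c\tau^L$. So all of them are of order $\tau$.

**Step 2: pointwise bounds.** For $z=(z_0,\xi)\in\mathbb R^d$, write $h=\langle\lambda,z\rangle$ and $H=\langle\lambda,\sigma(z)\rangle$. Let $\chi(h)=(h^+)^2+\frac{1+c_-^2}2(h^-)^2$. We claim that
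$$H\ge h-Cm\Big(1+\sum_{\beta\ge1}z_\beta^-\Big),\tag{3.2}$$
$$H^2\le\chi(h)+C(1+m|h|+m^2|\xi|^2).\tag{3.3}$$
The first follows from $x\le\sigma(x)\le x+x^-+C$.

For the second, let $H_\infty=\langle\lambda,\sigma_\infty(z)\rangle$. Since $\sigma_\infty$ is subadditive, positively homogeneous and Lipschitz,
$$\sigma_\infty(h)-Cm|\xi|\le H_\infty\le\sigma_\infty(h).$$
Hence $H_\infty^2\le\chi(h)+Cm^2|\xi|^2$. Now (3.3) follows from
$$|H-H_\infty|\le\frac C{1+|z_0|}+Cm,\qquad|H_\infty|\le\min\{|z_0|,|h|\}+Cm|\xi|.$$

**Step 3: a competitor.** Take a minimizer $(A_1,r_2,\dots,r_L)$ of the scalar problem. Choose $g_1$ with this value of $A_1$ and with $\bar Y=Y^*$.

Given $g_l$, decompose $z\sim\mathcal N(0,g_l)$ as
$$z=\frac{g_l\lambda}{\sqrt{A_l}}\,U+z^\perp,$$
where $U=h/\sqrt{A_l}$ is independent of $z^\perp$. Replace $U$ by $\sqrt{r_{l+1}}|U|$, and let $y_{l+1}$ be the resulting mean of $\Sigma(z)$. The entropy inequality gives $\kappa^*(y_{l+1};g_l)\le K(r_{l+1})$.

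We show inductively that, for $\beta\geq1$,
$$\Big(1-\frac{Cm}\tau\Big)A_1\prod_{i=2}^l(C_Wr_i)\le A_l\le C\tau^l,\qquad B_l\le C\tau^{l-1},\qquad(g_l\lambda)_\beta\ge-C\tau^{l-1}.\tag{3.4}$$
For $l=1$ this follows from $|Y^*|\le C$ and $Y_\beta^*>0$.

Assume (3.4) for $l$. Under the modified law, $h\ge0$ and the $L^2$ norms satisfy
$$\|h\|=\sqrt{r_{l+1}A_l}\asymp\tau^{(l+1)/2},\qquad\|z_\beta\|\le C\tau^{l/2},\qquad\|z_\beta^-\|\le C\tau^{(l-1)/2}.$$
By (3.2) and (3.3),
$$(1-Cm/\tau)\|h\|\le\|H\|\le C\tau^{(l+1)/2},\qquad\|H^-\|\le C\tau^{(l-1)/2}.$$
The mean of $H\sigma(z_\beta)$ is therefore at least
$$-\|H\|\|z_\beta^-\|-\|H^-\|\|\sigma(z_\beta)\|\ge-C\tau^l.$$
These bounds give (3.4) for $l+1$. The last term of the scalar problem is of order $\tau$, so
$$\min\mathcal J\le\mathcal S-\gamma_1\kappa_0+Cm.\tag{3.5}$$

**Step 4: the minimizers.** Now let $\mathbf g$ be any minimizer of $\mathcal J$. By (3.5), each term of (2.4) is at most $C\tau$. In particular $A_L\ge c\tau^L$.

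In the definition of $\kappa^*(y_l;g_{l-1})$, test a small multiple of $e_\alpha e_\alpha^T/(1+(g_{l-1})_{\alpha\alpha})$, where $e_\alpha$ is a basis vector. This gives
$$1+(g_l)_{\alpha\alpha}\le C\tau\big(1+(g_{l-1})_{\alpha\alpha}\big).$$
By (3.3), testing a small multiple of $\lambda\lambda^T/(1+A_{l-1}+m^2B_{l-1})$ gives
$$A_l\le C\tau(1+A_{l-1}+m^2B_{l-1}).$$
The first bound yields $A_l,B_l\le C\tau^l$. For small $m$, the second then yields $A_l\ge c\tau^l$ by backward induction. Thus
$$A_l\asymp\tau^l,\qquad B_l\le C\tau^{l-1}B_1,\qquad B_1\le C\tau.\tag{3.6}$$

For $l\ge2$, put $r_l=\langle\lambda,y_l\lambda\rangle/A_{l-1}\asymp\tau$. Let $z=g_{l-1}^\#N$. Then $U=h/\sqrt{A_{l-1}}$ is the component of $N$ along a unit vector, and $|\xi|^2\le B_{l-1}|N|^2$. Using $|U|/\sqrt{A_{l-1}}\le1+U^2/A_{l-1}$ in (3.3), we get
$$\frac{H^2}{A_{l-1}}\le\chi(U)+\varepsilon_l|N|^2+C(m+\tau^{-1}),\qquad\varepsilon_l=\frac{CmB_{l-1}}{A_{l-1}}.$$
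By (3.6), $\varepsilon_l\le Cm$ and $\varepsilon_lr_l\le CmB_1$.

Take $\theta=(1-1/r_l)/(2+2\varepsilon_l)$. Gaussian integration, separately over $U>0$ and $U<0$, gives
$$\mathbb E\,e^{\theta H^2/A_{l-1}}\le\big(\tfrac12\sqrt{r_l}+C\big)e^{C(m+1/\tau)}.$$
Since $\theta r_l\ge(r_l-1)/2-\varepsilon_lr_l/2$, we obtain
$$\kappa^*(y_l;g_{l-1})\ge K(r_l)-CmB_1-C\tau^{-1/2}.$$
Moreover $A_l=c_b+C_Wr_lA_{l-1}$, so $A_L=(1+O(\tau^{-2}))A_1\prod_{l\ge2}(C_Wr_l)$. Combining these estimates with (3.1),
$$\mathcal J(\mathbf g)\ge\mathcal S-\gamma_1\kappa_0+c\min\{\ell,\ell^2\}-Cm(1+\ell)-C\tau^{-1/2}.$$
Comparison with (3.5) shows that every minimizer satisfies
$$|\bar Y-Y^*|\le C\sqrt m,\qquad\bar X\ge c\tau.\tag{3.7}$$

**Step 5: conclusion.** The map $\zeta\mapsto\nu_\zeta[Y]$ is the gradient of a function that is strongly convex, uniformly in $m$, by Lemma 2.4. The image of $\{|\zeta|\le\zeta_0\}$ therefore contains a ball around $Y^*$ whose radius $c_1$ does not depend on $m$. Fix $m$ with $C\sqrt m<c_1$. For large $t$, (3.7) places the first covariance of every minimizer in the open set
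$$\mathcal O=\Big\{|\bar Y-Y^*|<c_1,\quad\bar X>\sup_{|\zeta|\le\zeta_0}\nu_\zeta[X]\Big\}.$$
Every point of $\mathcal O$ has the form $y_1=\nu_\zeta[\Sigma]+\Delta e_0e_0^T$ with $\Delta>0$. In particular it is positive definite.

With $\mathbb Q_n$-probability tending to one, the empirical mean of $(X_j,Y_j)$ lies in a fixed compact subset of $\mathcal O$. For large $M$, the event $\mathcal M=\{\sum_j|Z_j^{(2)}|^2\le Mn\}$ also has $\mathbb Q_n$-probability tending to one.

Cover the compact set by disjoint cubes of side $1/n_1$. Within one cube, $G_1$ varies by $O(1/n)$ and is uniformly positive definite. On $\mathcal M$, the conditional Gaussian density of the second layer therefore varies by a bounded factor. Given the second layer, the rest of the network is independent of the first. So $\mathbb P(\mathcal H_{\lambda,t}\cap\mathcal M\mid\text{first layer})$ varies by a bounded factor on each cube. Lemma 2.6 now shows that the first layer condenses on one neuron under $\mathbb Q_n$.

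It remains to check openness. Normalize $\lambda_0=1$, and perturb $g_0$ and the other coordinates of $\lambda$ by at most $m^2$. Write $\mathbb E[z_0\mid\xi]=\sum_\beta\varrho_\beta\xi_\beta$, put $u=z_0-\sum_\beta\varrho_\beta\xi_\beta$, and let $v$ be its variance. Then $\varrho_\beta=c_0m+O(m^2)$. In Section 2.3, the Gaussian term $|\xi|^2$ is replaced by a quadratic form $(1+O(m^2))|\xi|^2$, and $F$ by
$$\frac1m\sum_{\beta\ge1}\big(|\lambda_\beta|\sigma(\xi_\beta)-\varrho_\beta\xi_\beta\big)=(1+O(m))F(\xi).$$
The equality uses $|x|+|\sigma(x)|\le Cf(x)$, which holds for $p\le1$. The bounds and the limit $m\to0$ in Lemma 2.4 are unchanged. The remaining arguments use only that lemma, (2.8) and $-Cm\le\lambda_\beta<0$, so they apply to the perturbed data. This proves Theorem 4. ∎
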